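# Almost Optimal Swap Regret with Almost Linear Memory over Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms with near-optimal swap regret over $N$ actions run $N$ external-regret learners, and therefore store an $N\times N$ table. This paper shows that the table is unnecessary. For every $\delta>0$ and every horizon $T$, we construct a randomized algorithm that keeps $O(N(NT)^\delta)$ bits between time steps and has expected swap regret $O((NT)^\delta\sqrt{TN})$. The guarantee holds against adaptive environments that can read the memory. When $T$ is polynomial in $N$, both bounds match known lower bounds up to an arbitrarily small power of $N$. Under bandit feedback, the same memory gives swap regret $O((NT)^\delta\sqrt{TN^2})$. The results are information-theoretic: we do not bound the time or the temporary workspace needed to update the memory.

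## 1 Introduction

We study repeated decision-making with $N$ actions. At time $t$, a player picks an action $i^t\in[N]$ and pays $\ell^t_{i^t}$, where the environment selects $\ell^t\in[0,1]^N$. The player then sees either the whole vector $\ell^t$ (*full information*) or only the loss paid (*bandit feedback*).

*External regret* compares the player with the best fixed action. Its memory cost is well understood. Multiplicative weights stores $N$ numbers and has regret $O(\sqrt{T\log N})$ [4]. Conversely, $\Omega(N)$ bits are needed for regret $o(T)$ when the environment sees the player's mixed strategy [18, Theorem 6.11].

*Swap regret* [2] compares the player with every rule $F:[N]\to[N]$ for relabeling its own actions. It is the maximum over $F$ of
$$R^T(F)=\sum_{t=1}^T\big(\ell^t_{i^t}-\ell^t_{F(i^t)}\big).$$
This quantity governs convergence to correlated equilibria [9; 10]. Blum and Mansour [2] obtained swap regret $O(\sqrt{TN\log N})$ and proved a lower bound of $\Omega(\sqrt{TN})$ for horizons between linear and exponential in $N$. Ito [12] closed the logarithmic gap for a range of horizons. He also gave a reduction that turns external regret $r(T)$ into swap regret $N\,r(T/N)$ while updating only one of its $N$ learners per step.

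That reduction saves a factor of $N$ in updates, but it still stores all $N$ learners. Shrinking the learners does not preserve the rate. A learner with $m$ bits has $r(T)=\Omega(\sqrt{NT/m})$ [22], so the resulting bound is at least of order $N\sqrt{T/m}$. The multi-scale algorithms of [7; 19] need less memory at constant accuracy, but their horizon is exponential in the inverse accuracy. This leaves the question of whether the optimal rate requires quadratic memory.

**Table 1:** Swap regret and memory. The bound of [12] is for $\max_F\mathbf E[R^T(F)]$.

| Feedback | Swap regret | Memory | Computation |
|---|---|---|---|
| Full-info. | $O(\sqrt{TN\log N})$ [2] | $N^2$ numbers | poly-time |
| Full-info. | $\epsilon T$ at $T=(\log N/\epsilon)^{O(1/\epsilon)}$ [7; 19] | $O(N/\epsilon)$ numbers | poly-time |
| Full-info. | $O((NT)^\delta\sqrt{TN})$ (**Theorem 1**) | $O(N(NT)^\delta)$ bits | unrestricted |
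| Bandit | $O(\sqrt{TN^2})$ [12] | $N^2$ numbers | poly-time |
| Bandit | $O((NT)^\delta\sqrt{TN^2})$ (**Theorem 1**) | $O(N(NT)^\delta)$ bits | unrestricted |

### Our contribution

We show that about the memory of a single external-regret learner is enough.

**Theorem 1.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. For all $N,T\ge2$, there is a randomized full-information algorithm that stores at most $C_\delta N(NT)^\delta$ bits between time steps and satisfies*
$$\mathbf E\Big[\max_{F:[N]\to[N]}R^T(F)\Big]\le C_\delta (NT)^\delta\sqrt{TN}$$
*against every adaptive environment, including one that reads its memory. Under bandit feedback, the same memory suffices for the bound $C_\delta(NT)^\delta\sqrt{TN^2}$. Computation within a time step is unrestricted.*

The proof is in Section 4. For polynomial horizons, the theorem rules out any polynomial tradeoff between swap regret and memory above the linear threshold.

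*Remark.* Counting only what is stored between time steps is the convention under which the memory lower bounds of [18] are proved. Theorem 1 therefore limits what such lower bounds can show, but it does not provide a computationally efficient algorithm. Also, its memory bound is subquadratic only when $(NT)^\delta=o(N)$.

To prove Theorem 1, we first remove time from the problem. Each memory state proposes a distribution $p$ and receives a score that is linear in an unknown stochastic matrix $M$. We ask that whenever $p$ is far from stationary for $M$, some other state scores noticeably higher. Definition 1 formalizes this as a *$\Lambda$-scoring system*, where $\Lambda$ measures how weak the incentive may be.

**Theorem 2.** *Suppose that a $\Lambda$-scoring system for $(N,T)$ with state set $\mathcal S$ exists, where $\Lambda\ge1$. Then there are algorithms with state set $\mathcal S$ for which $\mathbf E[\max_FR^T(F)]$ is $O(\sqrt{\Lambda TN\log N})$ under full information and $O(\sqrt{\Lambda TN^2\log N})$ under bandit feedback.*

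This reduction is proved in Section 5. The main work is to build a scoring system with few states and small $\Lambda$.

A state is a short sequence of low-rank corrections to estimates of $M$. Each correction is scored by its gain in row-weighted log-likelihood. The difficulty is that the appropriate row weights depend on the stationary distribution being sought. Moreover, a state could profit from a poor early correction by earning a large score on a later one. Discounting later corrections heavily would prevent this, but would destroy the exponent $1/2$.

We resolve both problems with a *ladder* of weight vectors that leads from uniform weights to stationary ones. The analysis shows that a constant number of levels of corrections suffices, and that the total discount can be kept below $(NT)^\delta$.

## 2 Related Work

Memory bounds for prediction with expert advice were introduced by Srinivas et al. [22]. Peng and Zhang [20] gave a sublinear-memory algorithm for oblivious environments. Peng and Rubinstein [18] found the nearly optimal tradeoff in that setting and studied adaptive environments. Interval regret with small memory is treated in [3]. These works compare the player with fixed actions.

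The classical methods for internal and swap regret [2; 9; 10; 12; 23] keep a number for each ordered pair of actions. Dagan et al. [7] and Peng and Rubinstein [19] avoid this table by mixing learners that run at different time scales. The connection between regret and fixed points is developed by Hazan and Kale [11].

Several of our tools are borrowed:

- The min–max step is in the tradition of approachability and potential methods [1; 4]. Scoring systems are an approximate form of property elicitation [14].
- Our notion of approximation relaxes the directed spectral approximation of Cohen et al. [6]. Approaching a stationary distribution through successive rescalings appears in [5].
- Fitting a model to bounded tests follows boosting proofs of regularity lemm as [24]. Sparsifying the fit by sampling is Maurey's method [21].
- We use Lipschitz partitions of unity [15], a relative entropy identity for Markov chains [8; 16], and implicit exploration for bandits [13; 17].

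We prove every version of these tools that we need.

## 3 Problem Statement

Let $\Delta^N$ be the probability simplex. An algorithm with a finite state set $\mathcal S$ consists of an initial state, a map $p:\mathcal S\to\Delta^N$, and a randomized transition rule. All three may depend on $N$ and $T$. Its memory is $\lceil\log_2|\mathcal S|\rceil$ bits.

At time $t$, the environment chooses $\ell^t$ knowing the states $s^1,\dots,s^t$ and the past actions. The player draws $i^t\sim p^t:=p(s^t)$ and receives feedback. It then draws $s^{t+1}$ from a distribution determined by $s^t$ and that feedback. It has no clock and no stored random string.

Vectors are row vectors, and $M$ always denotes a row-stochastic $N\times N$ matrix. Apart from vector–matrix products such as $pM$, all products, ratios and scalar functions are taken entrywise. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

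**Definition 1.** A *$\Lambda$-scoring system* for $(N,T)$ is a finite set $\mathcal S$ with maps $p:\mathcal S\to\Delta^N$ and $X:\mathcal S\to[-1/2,1/2]^{N\times N}$ that have the following property. For every $s\in\mathcal S$ and every $M$, there is $s'\in\mathcal S$ such that $p=p(s)$ and $\xi=X(s')-X(s)$ satisfy
$$\langle h,p-pM\rangle\le2\langle p,h^2\rangle+\Lambda\langle M,\xi-\xi^2\rangle+2/T\qquad\text{for all }h\in[0,1]^N.\tag{1}$$

## 4 Proof for Memory Bound

Fix an integer $L\ge1$. Put $P=NT$, $\kappa=\lceil(\log_2P)/L\rceil$ and $K=2^\kappa$. The central statement is the following.

**Lemma 1.** *If $P$ is sufficiently large in terms of $L$, there is a $K^{15}$-scoring system for $(N,T)$ with $\log_2|\mathcal S|\le K^{13}N$.*

*Proof of Theorem 1.* Take $L=\lceil14/\delta\rceil$. Since $K\le2P^{1/L}$, Lemma 1 and Theorem 2 give the result for large $P$. For bounded $P$, a one-state algorithm suffices once $C_\delta$ is large enough. ∎

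### 4.1 Ladders, models and tests

From now on $P$ is large in terms of $L$. The letter $C$ denotes constants that depend at most on $L$. We write $x\lesssim y$ for $x\le y\log^CP$. Set
$$A=L\kappa,\quad J=L(L+2),\quad\Gamma=K^{1/J},\quad H=(L+2)J,\quad\zeta=\Gamma^{-H}=K^{-L-2},\quad B=\log^2P .$$
For weights $y\in(0,1]^N$ and scalars or vectors $v_1,\dots,v_N$, write
$$(\nabla v)_{ij}=v_j-v_i,\qquad\langle M,S\rangle_y=\sum_{i,j}y_iM_{ij}S_{ij},\qquad\mathcal E_y(v)=\langle M,\|\nabla v\|^2\rangle_y .$$

**Ladders.** Let $M_0$ be stochastic, and let $\sigma_a=2^{-a}$. The *ladder* of $M_0$ consists of the *rungs* $y^0,\dots,y^A$, where $y^a$ is the largest solution in $[0,1]^N$ of
$$y=\min\{\mathbf 1,\ \sigma_a\mathbf 1+yM_0\}.$$
The right side is monotone in $y$ and in $\sigma_a$. Hence the largest solution exists and dominates every subsolution. Since $y^{a-1}/2$ is a subsolution at index $a$,
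$$y^0=\mathbf 1,\qquad y^{a-1}/2\le y^a\le y^{a-1}.\tag{2}$$

A rung $y$ with source $\sigma$ comes with its *overflow* $\nu^y=\sigma\mathbf 1+yM_0-y\ge0$. The overflow is supported on $\{j:y_j=1\}$ and has total mass $N\sigma$. In particular, $\|y\|_1\ge1$. The residual and the *error* of the rung at another matrix $M$ are
$$\operatorname{res}(y)=y-yM-\sigma\mathbf 1+\nu^y,\qquad e(y)=\max_{\|g\|_\infty\le1}\big\{\langle g,\operatorname{res}(y)\rangle-\mathcal E_y(g)\big\}.$$

**Models and tests.** A *model* is a matrix $Q$ with entries in $[P^{-C},P^C]$, not necessarily stochastic. A *test* $\tau=(u,v)$ consists of vectors $u_i,v_i\in\mathbb R^n$ for $i\in[N]$, in any dimension $n$. Its *tilt* and *squared distance* are
$$S_{ij}=\langle u_i,v_j-v_i\rangle,\qquad D_{ij}=\|u_j-u_i\|^2+\|v_j-v_i\|^2 .$$
Concatenating tests adds the pairs $(S,D)$. Rescaling a test multiplies $(S,D)$ by any desired positive number. For a penalty $\beta>0$, define the *value* of $\tau$ and the *error* of $Q$ by
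$$G_\beta(\tau;Q,y)=\langle M,S-\beta D\rangle_y-\langle Q,e^S-1\rangle_y,\qquad d_\beta(Q,y)=\sup_\tau G_\beta(\tau;Q,y)\ge0 .$$
The value is affine in $M$ and concave in $(S,D)$. The quantities $\mathcal E,e,d$ depend on $M$, and $\mathcal E',e',d'$ denote the same quantities at $M'$.

The *size* of a test is $\sum_{t=1}^n(\max_iu_{i,t}^2+\max_iv_{i,t}^2)$. A test is *short* for $(Q,y)$ if:

- its dimension is $3K^{12}$ and its size is at most $K^6$;
- its entries are integer multiples of $e^{-B}$;
- it satisfies $\langle Q,e^S-1\rangle_y\le K^6N$.

Shortness does not depend on $M$, and the zero test is short. A short test takes $O(K^{12}NB)$ bits to describe.

The next three lemmas hold for all $M$ and all $\beta\in[K^{-5},K^{-4}]$, with a fixed factor $1\le\lambda\lesssim1$. They are proved in the appendix. The first says that one well-chosen short test removes most of the error of a model.

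**Lemma 2.** *Let $y$ be a rung, $Q$ a model, and $\tau$ a short test with tilt $S$. Put $Q^+=Qe^S+\zeta/N^2$. Then*
$$d_{\lambda\beta}(Q^+,y)\lesssim\Big(\max_{\tau'\text{ short}}G_{2\beta}(\tau';Q,y)-G_{2\beta}(\tau;Q,y)\Big)+\frac{d_\beta(Q,y)}\Gamma+\zeta .$$

The second moves models from one ladder to another.

**Lemma 3.** *Let $(x^a)$ be a ladder with models $(Q^a)$, and let $z$ be rung $b\ge1$ of another ladder. There is a model $\hat Q$, independent of $M$, such that*
$$d_{\lambda\beta}(\hat Q,z)\lesssim\sum_{a=0}^bd_\beta(Q^a,x^a)+\sum_{a=1}^be(x^a)+e(z)+\zeta .$$
*Each row of $\hat Q$ is a convex combination of the corresponding rows of $Q^0,\dots,Q^b$.*

The third shows that a matrix consistent with accurate models has a much more accurate ladder.

**Lemma 4.** *Let $b\ge1$. Let $z$ and $Z$ be rungs $b$ and $\max\{b-\kappa,0\}$ of the ladder of $M'$, and let $y$ be rung $b$ of any ladder. Suppose that, for some models $Q$ and $\hat Q$, each of $d_\beta(Q,y)$, $d'_\beta(Q,y)$, $d_\beta(\hat Q,Z)$ and $d'_\beta(\hat Q,Z)$ is at most $\mu$. Then*
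$$e(z)\lesssim\mu+e'(y)/K .$$

### 4.2 State construction and analysis

A state consists of choices made at levels $k=0,\dots,H-1$. The choices before level $k$ determine a *configuration*. It has a *reference* ladder $(y^a)$ with models $(Q^a)$, and a *current* ladder $(x^a)$ with models $(\tilde Q^a)$. At level $0$, both ladders are that of the identity matrix, and all model entries are $1/N$.

Let $\beta_k=\lambda^{2k}K^{-5}$, $\gamma_k=\Gamma^{-L\lfloor k/J\rfloor}$, $j=k\bmod J$ and $r(a)=\lceil a/\kappa\rceil$. The total error at level $k$ is
$$\begin{aligned}\rho_k(M)=\Gamma^{-k}&+\gamma_k\sum_{a=0}^A\Big[d_{\beta_k}(Q^a,y^a)+\Gamma^{-r(a)}d_{\beta_k}(\tilde Q^a,x^a)\Big]\\&+\gamma_k\sum_{a=1}^A\Big[\Gamma^{-j}e(y^a)+\Gamma^{1-r(a)}e(x^a)\Big].\end{aligned}\tag{3}$$
At level $0$, each model error is at most $N\log N$, by maximizing over each $S_{ij}$ separately. Each rung error is at most $2N$. Thus $\rho_0\lesssim N$.

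The choice at level $k$ is one short test for each of the $2(A+1)$ models. Its score $V_k(M)$ is the sum of their values $G_{2\beta_k}$, each multiplied by the coefficient of the corresponding model error in (3). Let $\mathrm{gap}_k(M)$ be the largest score of any choice at this level minus $V_k(M)$. The largest score lies in $[0,\rho_k]$, so
$$-\mathrm{gap}_k\le V_k\le\rho_k-\mathrm{gap}_k .\tag{4}$$

The next configuration is obtained in four steps, none of which refers to $M$.

1. Update every model by its test, as in Lemma 2. Define $\rho_k^+$ as in (3), using the updated models and the penalty $\lambda\beta_k$, with the first term and the last sum divided by $\Gamma$.
2. Select a minimizer $M'$ of $\rho_k^+$ by a fixed rule. One exists by compactness and lower semicontinuity. The ladder $(z^a)$ of $M'$ becomes the current ladder.
3. Give $z^0=\mathbf 1$ the updated model of $x^0$, and call it $\hat Q^0$. For $b\ge1$, give $z^b$ the model $\hat Q^b$ that Lemma 3 builds from $(x^a)$ and its updated models.
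4. If $J$ divides $k+1$, replace the reference ladder and its models by $(z^a)$ and $(\hat Q^a)$.

Every rung is at least $K^{-L}$ entrywise. By the last condition in the definition of shortness, an update therefore increases the largest model entry by at most a polynomial factor in $P$. Since $H$ is constant, all matrices produced are models.

**Lemma 5.** *There is $1\le\lambda_1\lesssim1$ such that, for every state, every $M$ and every $k<H$,*
$$\rho_{k+1}\le\lambda_1\big(\mathrm{gap}_k+\rho_k/\Gamma\big).$$

*Proof.* Lemma 2 and $\zeta\le\Gamma^{-k-1}$ give $\rho^+_k(M)\lesssim\mathrm{gap}_k+\rho_k/\Gamma$. Put
$$E=\big(\rho_k^+(M)+\rho_k^+(M')\big)/\gamma_k\le2\rho_k^+(M)/\gamma_k .$$
A bar will denote the sum of a quantity at $M$ and at $M'$. We show by induction on $r=r(b)$ that
$$\bar d_{\beta_{k+1}}(\hat Q^b,z^b)\lesssim\Gamma^rE\quad(b\ge0),\qquad\bar e(z^b)\lesssim\Gamma^{r-1}E\quad(b\ge1).\tag{5}$$
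For $b=0$, this follows from the definition of $E$.

Let $r\ge1$. The updated reference model of rung $b$ has $\bar d_{\beta_{k+1}}\le E$. Also $e'(y^b)\le\Gamma^{j+1}E\le KE$. The induction hypothesis for $r-1$ covers rung $\max\{b-\kappa,0\}$. Lemma 4 therefore gives $e(z^b)\lesssim\Gamma^{r-1}E$. Since $e'(z^b)=0$, the second bound in (5) follows.

For $a\le b$, the errors of $x^a$ and of its updated model are at most $\Gamma^rE$, at both $M$ and $M'$. Applying Lemma 3 at these two matrices gives the first bound. The induction has only $L$ steps, so the accumulated factor is polylogarithmic.

Now substitute (5) into (3) at level $k+1$. The current terms are $\lesssim\gamma_kE$. If the reference ladder is kept, its terms are bounded by those of $\rho_k^+(M)$. If it is replaced, then $\gamma_{k+1}=\Gamma^{-L}\gamma_k$ and $r(b)\le L$, so its terms are again $\lesssim\gamma_kE$. ∎

*Proof of Lemma 1.* Let $\mathcal S$ be the set of all states. Each consists of $2(A+1)H$ short tests, so $\log_2|\mathcal S|\le K^{13}N$. Set $p(s)=x/\|x\|_1$, where $x$ is rung $A$ of the reference ladder at level $H$. Since $J$ divides $H$ and $\gamma_H=1/K$,
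$$e(x)\le K\rho_H .\tag{6}$$

With $w_k=(8\lambda_1)^{-k}$, define the total score
$$V(s,M)=\sum_{k<H}w_kV_k(M)=\langle M,U(s)\rangle+c(s).$$
Here $U(s)=\sum_kw_kU_k$, where $U_k$ is the weighted sum of the matrices $\big(y_i(S_{ij}-2\beta_kD_{ij})\big)_{ij}$ of the tests at level $k$, each taken with its own rung $y$.

*Step 1: bounds on the scores.* Short tests satisfy $|S|\le K^6$, $D\le4K^6$ and $S^2\le K^6D$. Thus $|U_k|\lesssim K^6$ entrywise, and $-V_k\lesssim K^6N$ by shortness. By (4), Lemma 5 and induction, $\rho_k\lesssim K^6N$ for all $k$. Consequently $|V|$ and $|c|$ are $\lesssim K^6N$. For large $P$, the entries of
$$X(s)=K^{-13}\big(U(s)+c(s)/N\big)$$
therefore lie in $[-1/2,1/2]$. Moreover, $\langle M,X(s)\rangle=K^{-13}V(s,M)$.

Every test satisfies $\beta\langle M,D\rangle_y=G_\beta-G_{2\beta}\le d_\beta-G_{2\beta}$. Together with the Cauchy–Schwarz inequality and (4), this gives
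$$\langle M,U_k^2\rangle\lesssim K^{11}(\rho_k+\mathrm{gap}_k).\tag{7}$$

*Step 2: a better state.* Fix $s$ and $M$. We find $s'$ such that
$$e(x)\le K^{15}\langle M,\xi-\xi^2\rangle+1/T .\tag{8}$$
Suppose first that $\mathrm{gap}_k\le\rho_k/\Gamma$ for every $k$. Then Lemma 5 gives $\rho_H\lesssim NK^{-L-2}$. Since $K^L\ge NT$, (6) yields $e(x)\le1/T$, and we take $s'=s$.

Otherwise, choose $k$ with $\mathrm{gap}_k>\rho_k/\Gamma$. Let $s'$ agree with $s$ before level $k$, make the best choice for $M$ at level $k$, and use zero tests afterwards. For the state $s$, put
$$\Sigma=\sum_{l=k}^{H-1}w_l\,\mathrm{gap}_l,\qquad\Sigma'=\sum_{l=k+1}^Hw_l\rho_l .$$
Lemma 5 gives $\Sigma'\le(2\Sigma+\Sigma')/8$, so $\Sigma'\le\Sigma/2$. By (4),
$$\mathsf g:=V(s',M)-V(s,M)\ge\Sigma-\Sigma'\ge\Sigma/2\ge\Sigma' .$$
Hence $\rho_H\lesssim\mathsf g$, and $\rho_l+\mathrm{gap}_l\lesssim\Gamma\mathsf g$ for $k\le l<H$.

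Apply (7) to the levels $l\ge k$ of $s$ and to level $k$ of $s'$. We obtain $\langle M,(U(s')-U(s))^2\rangle\lesssim K^{11}\Gamma\mathsf g$. Since $\mathsf g\lesssim K^6N$, we also have
$$\frac{(c(s')-c(s))^2}N\le\frac{2\mathsf g^2}N+2\big\langle M,(U(s')-U(s))^2\big\rangle\lesssim K^{11}\Gamma\mathsf g .$$
As $\Gamma\le K^{1/3}$, it follows that $\langle M,\xi^2\rangle\le K^{-14}\mathsf g$. On the other hand, $\langle M,\xi\rangle=K^{-13}\mathsf g$. By (6), $e(x)\lesssim K\mathsf g$, which proves (8).

*Step 3: the scoring inequality.* Given $h\in[0,1]^N$, choose $0\le g\le h$ with $g+g^2=h$. By the definition of $e(x)$, and because $\|x\|_1\ge1$ and $N\sigma_A\le1/T$,
$$\langle g,p-pM\rangle\le\mathcal E_p(g)+e(x)+1/T .$$
Since $(g_i-g_j)^2\le g_i^2+g_j^2$, we have $\mathcal E_p(g)\le2\langle p,g^2\rangle-\langle g^2,p-pM\rangle$. Therefore
$$\langle h,p-pM\rangle\le2\langle p,h^2\rangle+e(x)+1/T .$$
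Combining this with (8) gives (1). ∎

## 5 Randomized Reduction from Scoring Systems to Swap Regret

Fix a state $s$ and a vector $h\in[0,1]^N$. Both sides of (1) are affine in $M$, and for each $M$ some $s'$ satisfies it. By the minimax theorem, there is a single distribution $\pi(s,h)$ over $s'$ for which (1) holds in expectation for every $M$. For measurability, we take the lexicographically smallest such distribution. Algorithm 1 uses it as the transition rule.

> **Algorithm 1** Swap-regret minimization from a scoring system
>
> **Require:** A scoring system $(\mathcal S,p,X)$ and a rate $\eta\in(0,1]$.
>
> 1. Start at any $s^1\in\mathcal S$.
> 2. For $t=1,\dots,T$:
>    - Play $i^t\sim p^t=p(s^t)$.
>    - Under full information, set $\hat\ell^t=\ell^t$. Under bandit feedback, set $\hat\ell^t_j=\ell^t_j\mathbf 1\{i^t=j\}/(p^t_j+\eta)$.
>    - Draw $s^{t+1}\sim\pi(s^t,\eta\hat\ell^t)$.

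Let $M_F$ be the stochastic matrix of the rule $F$.

**Lemma 6.** *Algorithm 1 satisfies*
$$\mathbf E\Big[\max_F\sum_t\langle\hat\ell^t,p^t-p^tM_F\rangle\Big]\le2\eta\sum_t\mathbf E\big\langle p^t,(\hat\ell^t)^2\big\rangle+\frac{\Lambda N(1+\log N)+2}\eta .$$

*Proof.* Put $\xi^t=X(s^{t+1})-X(s^t)$. Let $\mathbf E_t$ condition on everything that precedes the draw of $s^{t+1}$, and let $Y=\sum_t\mathbf E_t[\xi^t-(\xi^t)^2]$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbf E_t\,e^{-\xi^t_{ij}}\le\exp\big(-\mathbf E_t[\xi^t_{ij}-(\xi^t_{ij})^2]\big).$$
Hence $\mathbf E\exp(Y_{ij}-\sum_t\xi^t_{ij})\le1$. The sum $\sum_t\xi_{ij}^t$ telescopes to at most $1$, so $\mathbf E\max_jY_{ij}\le1+\log N$. Now sum the defining inequality of $\pi$ over $t$, and use $\langle M_F,Y\rangle\le\sum_i\max_jY_{ij}$. ∎

*Proof of Theorem 2.* For fixed $F$, the difference $R^T(F)-\sum_t\langle\ell^t,p^t-p^tM_F\rangle$ is a sum of bounded martingale differences. By Hoeffding's lemma, its expected maximum over the $N^N$ rules is $O(\sqrt{TN\log N})$. It thus suffices to bound $\mathbf E\max_F\sum_t\langle\ell^t,p^t-p^tM_F\rangle$.

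Under full information, apply Lemma 6 with $\eta=\sqrt{\Lambda N\log N/T}$.

Under bandit feedback, we follow the analysis of implicit exploration [17]. Write
$$\langle\ell^t,p^t-p^tM_F\rangle=\langle\hat\ell^t,p^t-p^tM_F\rangle+\langle p^t,\ell^t-\hat\ell^t\rangle+\sum_ip_i^t(\hat\ell^t-\ell^t)_{F(i)} .$$
We have $\mathbf E\langle p^t,(\hat\ell^t)^2\rangle\le N$ and $\mathbf E\langle p^t,\ell^t-\hat\ell^t\rangle\le\eta N$.

For the last term, use $e^{x/(1+x)}\le1+x$ with $x=\eta p^t_i\ell^t_j/p^t_j$; the case $p_j^t=0$ is trivial. This bounds the conditional expectation of $\exp(\eta p_i^t\hat\ell_j^t)$ by $\exp(\eta p^t_i\ell^t_j)$. Hence, for each $i$,
$$\mathbf E\max_j\sum_tp_i^t(\hat\ell_j^t-\ell_j^t)\le(\log N)/\eta .$$
The total is $O(\eta NT+\Lambda N\log N/\eta)$, and we take $\eta=\sqrt{\Lambda\log N/T}$.

In either setting, if the chosen $\eta$ exceeds $1$, the claim follows from $R^T(F)\le T$. ∎

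## 6 Conclusion

Over polynomial horizons, almost optimal swap regret can be achieved with almost linear memory, even against an environment that reads the memory. The same construction matches the $O(\sqrt{TN^2})$ bandit bound of [12] up to a factor $(NT)^\delta$.

Three questions remain open: whether the transitions can be computed in polynomial time and almost linear workspace, whether they can be made deterministic at the same rate, and whether the factors $(NT)^\delta$ can be replaced by logarithmic ones.

## Broader impact

The results are mathematical, and we foresee no direct societal consequences.

## A Proof of lemmas

### A.1 Preliminary for Lemmas 2–4

Call a test *$\beta$-tame* if $S\le B$ entrywise and $\|u_i\|^2,\|v_i\|^2\le B^4/\beta$ for all $i$. We use two simple ways of forming tilts. First, a matrix $(\langle U_i,V_j\rangle)_{ij}$ with zero diagonal is the tilt of the test $(U,V)$. Second, squared distances are tilts, because
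$$\|v_j-v_i\|^2=\big(\|v_j\|^2-\|v_i\|^2\big)-2\langle v_i,v_j-v_i\rangle .\tag{9}$$

**Lemma 7.** *Let $\beta\le K^{-3}$, and suppose that $G_\beta(\tau;Q,y)\le\mu$ for all $\beta$-tame tests. If $\|v_i\|\le c$ for all $i$, then*
$$\mathcal E_y(v)\le C\langle Q,\|\nabla v\|^2\rangle_y+Cc^2\mu,\qquad\langle Q,\|\nabla v\|^2\rangle_y\le C\mathcal E_y(v)+Cc^2\mu .$$

*Proof.* Rescale so that $c=1$. By (9), the matrices $\pm\|\nabla v\|^2/4$ are tilts of tame tests with $D\le6\|\nabla v\|^2$. Apply the hypothesis to both. Use $e^t-1\le2t$ and $1-e^{-t}\ge t/2$ on $[0,1]$. ∎

**Lemma 8.** *There is $1\le\lambda_0\lesssim1$ with the following property. Let $y$ be a rung, $Q$ a model, and $\beta\le K^{-3}$. If $G_\beta(\tau;Q,y)\le\mu$ for all $\beta$-tame tests, then $d_{\lambda_0\beta}(Q,y)\lesssim\mu+\zeta$.*

*Proof.* It suffices to consider a test $(u,v)$ of nonnegative value. Each term $y_i(M_{ij}S_{ij}-Q_{ij}(e^{S_{ij}}-1))$ is at most $P^C$. A term with $S_{ij}>B$ is below $-P^{-C}e^B$. Therefore $S\le B$. Since $S_{ij}+S_{ji}\ge-D_{ij}$, we also have $|S|\le B+D$.

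*Step 1: a tame replacement.* Put $\varrho^2=B/\beta$, and let $q_{ij}=\sqrt{D_{ij}}/\varrho$, which is a pseudometric. Define unit vectors $\chi_i\in\mathbb R_{\ge0}^N$ by $\chi_{ic}^2\propto e^{-q_{ic}}$, and set $\omega_{ij}=\langle\chi_i,\chi_j\rangle\in[0,1]$.

The ratio $\chi_{jc}/\chi_{ic}$ lies between $e^{-q_{ij}}$ and $e^{q_{ij}}$. So $|\chi_{jc}-\chi_{ic}|\le2q_{ij}\chi_{ic}$ when $q_{ij}\le1$, and $1-\omega\le2\min\{q^2,1\}$ always. Since $\chi_{ic}^2\le e^{-q_{ic}}$,
$$\sum_c\chi_{ic}^2(1+q_{ic})^4\le C\log^4(2N).\tag{10}$$

For each center $c$ we have $S_{ij}=\langle U_i^c,V_j^c\rangle$, where
$$U_i^c=(u_i-u_c,\ S_{ic}/\varrho,\ \varrho),\qquad V_j^c=(v_j-v_c,\ \varrho,\ S_{cj}/\varrho).$$
Both $U_i^c$ and $V_i^c$ have norm at most $C\varrho(1+q_{ic})^2$. Their increments are controlled by the identities
$$S_{ic}-S_{jc}=S_{ij}+\langle u_i-u_j,v_c-v_j\rangle,\qquad S_{cj}-S_{ci}=S_{ij}-\langle u_i-u_c,v_j-v_i\rangle .$$

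Concatenate the test $\big((\chi_{ic}U_i^c)_c,(\chi_{ic}V_i^c)_c\big)$ with the test $(\sqrt B\chi,\sqrt B\chi)$. The result has tilt
$$S'=\omega S-(1-\omega)B .$$
By (10), it is tame and its vectors have squared norm $\lesssim\varrho^2$. For $q_{ij}\le1$, the increment bounds and (10) show that its squared distance satisfies $D'_{ij}\lesssim D_{ij}+S_{ij}^2/\varrho^2$. If $|S_{ij}|>2B$, then $|S_{ij}|\le2D_{ij}$. So in all cases
$$D'\lesssim\min\{D,\varrho^2\}+\min\{S^2,1\}.\tag{11}$$

*Step 2: comparing values.* We have $S'\ge S-2B(1-\omega)\ge S-4\beta D$. Also $e^{S'/2}\le e^{S/2}+e^{-B/2}$. Apply the hypothesis to the test with pair $(S'/2,D'/2)$, and use $2(e^{S/2}-1)=e^S-1-(e^{S/2}-1)^2$. This gives
$$\langle M,S-4\beta D\rangle_y-\langle Q,e^S-1\rangle_y\le\beta\langle M,D'\rangle_y-\big\langle Q,(e^{S/2}-1)^2\big\rangle_y+2\mu+\zeta .\tag{12}$$

The Gaussian kernel $e^{-D/\varrho^2}$ is positive semidefinite. Hence $\min\{D,\varrho^2\}$ is within a constant factor of the squared distances between some vectors of norm $\varrho$. Applying Lemma 7, then (11), then Lemma 7 again, we get
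$$\beta\langle M,D'\rangle_y\lesssim\beta\langle M,D\rangle_y+\beta\langle Q,\min\{S^2,1\}\rangle_y+\mu .$$
Since $\beta\le K^{-3}$ and $(e^{S/2}-1)^2\ge\min\{S^2,1\}/7$, the negative term in (12) absorbs the middle term. Moving the first term to the left of (12) proves the lemma. ∎

We fix $\lambda=96(A+1)\lambda_0$.

The next identity is used to compare rungs. Let $\varphi$ be nondecreasing and Lipschitz, and let $\psi$ satisfy $\psi'(t)=t\varphi'(t)$. Define
$$\mathcal B(s,t)=\int_t^s(s-w)\varphi'(w)\,dw\ge0 .$$

**Lemma 9.** *For vectors $W>0$ and $x$, with $f=x/W$,*
$$\sum_{i,j}W_iM_{ij}\mathcal B(f_i,f_j)=\langle\varphi(f),x-xM\rangle-\langle\psi(f),W-WM\rangle .$$

*Proof.* Use $\mathcal B(s,t)=s(\varphi(s)-\varphi(t))-(\psi(s)-\psi(t))$ and $\langle g,x-xM\rangle=\sum_{i,j}x_iM_{ij}(g_i-g_j)$. ∎

Finally, the definition of the error of a rung implies
$$|\langle g,\operatorname{res}(y)\rangle|\le s\,\mathcal E_y(g)+e(y)/s\qquad\text{for }0<s\le1/\|g\|_\infty .\tag{13}$$

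### A.2 Proof of Lemma 2

Write $G=G_{2\beta}(\cdot;Q,y)$ and $d=d_\beta(Q,y)$. Let $G^*\ge0$ be the largest value of a short test. We first show that every test $\tau'$ of size at most $(1+1/\Gamma)K^6$ satisfies
$$G(\tau')\le G^*+4d/\Gamma+\zeta .\tag{14}$$

We may assume $G(\tau')>0$. Then $G(\tau')\le d$, and the squared distance of $\tau'$ satisfies $\beta\langle M,D\rangle_y\le d$. Rescale the test by $1-2/\Gamma$. By concavity this loses at most $2d/\Gamma$, and the size becomes at most $(1-1/\Gamma)K^6$. In the proof of (14), $(S,D)$ refers to this rescaled test.

Sample $m=K^{12}$ coordinates independently. Coordinate $t$ is chosen with probability $\pi_t$ proportional to its size, and is then divided by $\sqrt{m\pi_t}$. This preserves the total size. Each sample is a scalar test $(u,v)$ of size at most $K^{-6}$. Its tilt $s$ satisfies $\mathbf Es=S/m$, $|s|\le K^{-6}$ and $s^2\le K^{-6}(\nabla v)^2$.

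Using (9), append to each sample two coordinates with total tilt $-K^{-6}(\nabla v)^2$. They can be chosen with size at most $7K^{-12}$ and squared distance at most $9K^{-6}(\nabla v)^2$. The resulting test has dimension $3m$ and size at most $K^6$.

Since $e^{s-s^2}\le1+s$ for $|s|\le1/2$, its tilt $\tilde S$ satisfies $\mathbf Ee^{\tilde S}\le(1+S/m)^m\le e^S$. Its expected value is therefore smaller than that of the rescaled test by at most
$$2K^{-6}\langle M,D\rangle_y\le2d/K .$$

Fix an outcome whose value is at least the expectation. If this value is at most $\zeta$, then (14) follows from $G^*\ge0$. Otherwise $\langle Q,e^{\tilde S}\rangle_y\le P^C$. Rounding all entries toward zero to multiples of $e^{-B}$ then changes the value by at most $P^Ce^{-B}\le\zeta$. The rounded test has nonnegative value and tilt at most $K^6$, so it is short. This proves (14).

Now let $\tau_0=(u,v)$ be $2\beta$-tame, of dimension $n$. Replace $u_i$ by $\big(2^{-n/2}\langle\epsilon,u_i\rangle\big)_{\epsilon\in\{\pm1\}^n}$, and likewise $v_i$. This preserves the tilt and the squared distance. By the subgaussian maximal inequality, the new size is at most $CB^4\log(2N)/\beta\le K^6/\Gamma$.

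So (14) applies to the concatenation $\tau\oplus\tau_0$. By the definition of $Q^+$,
$$G_{2\beta}(\tau_0;Q^+,y)\le G(\tau\oplus\tau_0)-G(\tau)+\zeta\le G^*-G(\tau)+4d/\Gamma+2\zeta .$$
Lemma 8 completes the proof. ∎

### A.3 Proof of Lemma 3

For $0\le a\le b$, put $Y^a=x^a$. For $b<a\le b+A+2$, put $Y^a=2^{b-a}x^b$ and let $Q^a$ stand for $Q^b$. Set $f^a=z/Y^a$. By (2), $f^{a-1}\le f^a\le2f^{a-1}$. The first of these vectors is at most $1$, and the last is at least $4$. A bar denotes clipping to $[1,8]$ in this proof.

*Step 1: the ratios vary slowly.* Fix $a\ge1$. Write $Y=Y^a=tx$, where $x=x^{\min\{a,b\}}$ and $t\le1$, and let $f=f^a$. We claim that
$$\mathcal E_Y(\bar f)\le C\big(e(z)+e(x)\big).\tag{15}$$

Let $c=\min\{1/t,8\}$. Apply Lemma 9 to $z=Yf$ with $\varphi(f)=\bar f-c$ and $\psi(f)=(\bar f^2-c^2)/2$. Its right side equals
$$\langle\varphi,\operatorname{res}(z)\rangle-t\langle\psi,\operatorname{res}(x)\rangle+\langle\mathbf 1,\sigma_b\varphi-\sigma_{\min\{a,b\}}t\psi\rangle-\langle\varphi,\nu^z\rangle+t\langle\psi,\nu^x\rangle .$$
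The last three terms are nonpositive:

- We have $t\psi(f)-\varphi(f)=\int_{1/t}^f(tw-1)\varphi'(w)\,dw\ge0$. The two sources differ only if $a<b$, and then $\varphi\ge0$ and $\sigma_a\ge\sigma_b$.
- On the support of $\nu^z$ we have $f\ge1/t$, so $\varphi\ge0$.
- On the support of $\nu^x$ we have $f\le1/t$, so $\psi\le0$.

On the left side of Lemma 9,
$$\mathcal B(f_i,f_j)=\tfrac12(\bar f_i-\bar f_j)^2+(f_i-\bar f_i)(\bar f_i-\bar f_j)\ge(1+f_i)(\bar f_i-\bar f_j)^2/18 .$$
So the left side is at least $(\mathcal E_Y(\bar f)+\mathcal E_z(\bar f))/18$. Bounding the two residual terms by (13), with a small constant $s$, proves (15). For $a=0$, the vector $\bar f^0$ is constant, so its energy is zero.

*Step 2: combining the models.* Let $\Theta(w)$ be $w-3$ clipped to $[0,1]$. For $a\ge1$, put $\theta^a=\Theta(f^a)-\Theta(f^{a-1})$. These vectors are nonnegative and sum to $\mathbf 1$. Moreover, $\theta^a_i>0$ implies $3<f_i^a<8$. Define
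$$\hat Q_{ij}=\sum_a\theta_i^aQ^a_{ij}.$$

Let $(u,v)$ be a $96(A+1)\beta$-tame test, and put $c_0=B^2/\sqrt\beta$. Its tilt is $S_{ij}=\langle U_i,V_j\rangle$, where $U_i=(u_i,-\langle u_i,v_i\rangle/c_0)$ and $V_j=(v_j,c_0)$. These vectors have norm at most $\sqrt2c_0$, and $\|\nabla U\|^2+\|\nabla V\|^2\le3D$.

Fix $a\ge1$ and write $Y=Y^a$. Let $\alpha=f^a\theta^a/8\in[0,1]^N$, and let $\chi$ be $f^a-1$ clipped to $[0,1]$. Then $Y\alpha=z\theta^a/8$ and $Y\chi^2\le z$. Also,
$$(\nabla\alpha)_{ij}^2+(\nabla\chi)_{ij}^2+\alpha_i(1-\chi_j)\le C\big((\nabla\bar f^a)_{ij}^2+(\nabla\bar f^{a-1})_{ij}^2\big)=:I_{ij}.$$

The test $(\alpha U,\chi V)$ has tilt $\alpha_i\chi_jS_{ij}$. Its squared distance $D^a$ satisfies $Y_iD^a_{ij}\le6z_iD_{ij}+4c_0^2Y_iI_{ij}$. By $S\le B$ and convexity,
$$\alpha_i\chi_jS_{ij}\ge\alpha_iS_{ij}-BI_{ij},\qquad e^{\alpha_i\chi_jS_{ij}}-1\le\alpha_i(e^{S_{ij}}-1)+I_{ij}.$$

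The value of this test for $(Q^a,Y)$ is at most $d_\beta(Q^a,Y)$. Lemma 7 bounds $\langle Q^a,I\rangle_Y$ by $C\langle M,I\rangle_Y+Cd_\beta(Q^a,Y)$. Since $Y^a\le Y^{a-1}$, we obtain
$$\begin{aligned}&\frac18\sum_{i,j}z_i\theta_i^a\big(M_{ij}S_{ij}-Q^a_{ij}(e^{S_{ij}}-1)\big)-6\beta\langle M,D\rangle_z\\&\qquad\lesssim d_\beta(Q^a,Y^a)+\mathcal E_{Y^a}(\bar f^a)+\mathcal E_{Y^{a-1}}(\bar f^{a-1}).\end{aligned}$$

Sum over the at most $2(A+1)$ values of $a$, and use (15) and $d_\beta(Q,tx)=t\,d_\beta(Q,x)$. This bounds $G_{96(A+1)\beta}(\cdot;\hat Q,z)$ on tame tests by the right side of the lemma. Lemma 8 completes the proof. ∎

### A.4 Proof of Lemma 4

Write $e'=e'(y)$ and $t=y/z$. Let $K_0\le K$ be the ratio of the source of $Z$ to that of $z$. By (2), $z\le Z\le K_0z$.

*Step 1: transfer between $M$ and $M'$.* Let $w$ be $y$ or $Z$, and let $Q_w$ be its model. Let $u,v\in[-1,1]^N$. Lemma 7, applied at both matrices, gives
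$$\mathcal E_w(v)\le C\mathcal E'_w(v)+C\mu .\tag{16}$$

Put $S_{ij}=u_i(v_j-v_i)/2$. Test $M$ with $\pm S$ and $M'$ with $\mp S$, and use $e^{\pm S}-1\le\pm S+S^2$. This bounds $|\langle M-M',S\rangle_w|$ by $2\langle Q_w,S^2\rangle_w+2\mu$ plus the two penalty terms.

Multiplying (9) by $u_i^2/4$ shows that $-S^2$ is a tilt with squared distance at most $C((\nabla u)^2+(\nabla v)^2)$. Testing $M$ with it replaces $Q_w$ by $M$, and we obtain
$$\Big|\sum_{i,j}w_iu_i(M-M')_{ij}(\nabla v)_{ij}\Big|\le C\sum_{i,j}w_iu_i^2M_{ij}(\nabla v)_{ij}^2+C\beta\big(\mathcal E_w(u)+\mathcal E_w(v)\big)+C\mu .\tag{17}$$
Both (16) and (17) also hold with $M$ and $M'$ exchanged.

*Step 2: energy estimates at $M'$.* Let $W$ be either $W_1=z$ or $W_2=2z-Z/K_0$. In both cases $z\le W\le2z$ and $W-WM'\ge-2\nu^z$.

Apply Lemma 9 at $M'$ with $f=(y-z)/W$, $\varphi=\operatorname{arsinh}$ and $\psi(f)=\sqrt{1+f^2}-1$. The rungs $y$ and $z$ have the same source. So, with $\operatorname{res}'$ the residual at $M'$, the right side of Lemma 9 is at most
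$$\langle\varphi,\operatorname{res}'(y)\rangle-\langle\varphi,\nu^y\rangle+\langle\varphi+2\psi,\nu^z\rangle .$$
On the support of $\nu^y$ we have $f\ge0$. On the support of $\nu^z$ we have $f\in[-1,0]$, where $\varphi+2\psi\le0$. Thus the last two terms are nonpositive.

We have $|\varphi(f)|\le B$. Also $|\sinh a-\sinh c|\ge e^{-1}\cosh(a)\min\{|a-c|,1\}$ for all real $a,c$. Substituting $w=\sinh c$ in the definition of $\mathcal B$ therefore gives
$$(y_i+z_i)\big(\varphi(f_i)-\varphi(f_j)\big)^2\le CB\,W_i\mathcal B(f_i,f_j).$$
Using (13) with $s$ a small multiple of $1/B$, we conclude that
$$\sum_{i,j}W_iM'_{ij}\mathcal B(f_i,f_j)+\mathcal E'_y(\varphi(f))+\mathcal E'_z(\varphi(f))\lesssim e' .\tag{18}$$
Let $f^{(1)}=t-1$ and $f^{(2)}$ be the vectors $f$ for $W_1$ and $W_2$, and put $\varphi_l=\varphi(f^{(l)})$.

*Step 3: splitting $z$.* Let $\phi$ be the piecewise linear function of $t$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,4]$. Let $\chi$ be $2-t/K$ clipped to $[0,1]$. Decompose
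$$z=4yu+Z\hat u,\qquad u=\frac{\phi}{4t},\qquad\hat u=(1-\phi)\frac zZ .$$
Both $u$ and $\hat u$ lie in $[0,1]^N$. We claim that
$$\mathcal E'_y(u)+\mathcal E'_y(\chi)\lesssim e',\qquad\mathcal E'_Z(\hat u)\lesssim K^3e' .\tag{19}$$

Each of $\phi$, $u$ and $\chi$ is a $C$-Lipschitz function of $\varphi_1$, so (18) gives the first bound.

For the second, consider a pair $i,j$. If $\phi_i=1$ or $\phi_j=1$, then $|\nabla\hat u|\le|\nabla\phi|$. Otherwise $|f^{(1)}|$ and $|f^{(2)}|$ are at least $1/4$ at both endpoints. In that range,
$$\log(W_2/z)=\log|f^{(1)}|-\log|f^{(2)}|$$
is a $C$-Lipschitz function of $(\varphi_1,\varphi_2)$. Since $Z/z=K_0(2-W_2/z)\ge1$, we get $|\nabla\hat u|\le CK(|\nabla\varphi_1|+|\nabla\varphi_2|)$. Now $Z\le Kz$ and (18) prove the claim.

Next, define the flow that crosses the cutoff $\chi$ by
$$\Phi(M)=\sum_{i,j}y_iu_iM_{ij}(1-\chi_j).$$
A nonzero term has $t_i\le4$ and $t_j\ge K$, so $\mathcal B(f^{(1)}_i,f^{(1)}_j)\ge K/C$. Hence (18) gives $\Phi(M')\lesssim e'/K$.

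Because $\chi_i=1$ whenever $u_i>0$, we may apply (17) with $v=\chi$ and the matrices exchanged. Together with (19), this gives
$$\Phi(M)\lesssim e'/K+\mu .\tag{20}$$

*Step 4: the error of $z$.* For $\|g\|_\infty\le1$,
$$\langle g,\operatorname{res}(z)\rangle=\sum_{i,j}(4y_iu_i+Z_i\hat u_i)(M'-M)_{ij}(\nabla g)_{ij}.$$

For the part with $Z\hat u$, use (17) with $Z\hat u^2\le z$ and $\mathcal E_Z(g)\le K\mathcal E_z(g)$. This part is at most
$$C\mathcal E_z(g)+C\beta\,\mathcal E_Z(\hat u)+C\mu .$$

For the part with $yu$, replacing $g$ by $g\chi$ changes the sum by at most $4\Phi(M)+4\Phi(M')$. Since $yu^2\le z$ and $y\chi^2\le2Kz$,
$$\sum_{i,j}y_iu_i^2M_{ij}\big(\nabla(g\chi)\big)^2_{ij}\le2\mathcal E_z(g)+2\Phi(M),\qquad\mathcal E_y(g\chi)\le4K\mathcal E_z(g)+2\mathcal E_y(\chi).$$

Apply (17) to this part as well. Then use (16), (19), (20) and $\beta\le K^{-4}$. Adding the two parts yields
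$$\langle g,\operatorname{res}(z)\rangle\le C_1\mathcal E_z(g)+\mu_1,\qquad\mu_1\lesssim\mu+e'/K,$$
for a constant $C_1\ge1$, with $\mu_1$ independent of $g$. Replacing $g$ by $g/C_1$ shows that $e(z)\le C_1\mu_1$. ∎
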